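# Variance Reduction for Nonsmooth Finite Sums Using Only Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods minimize a strongly convex average of $n$ smooth functions at a linear rate. We ask whether they can do so when the functions are nonsmooth and only their subgradients are available. We consider minimizers on an *active manifold*, along which the objective is smooth and away from which it grows sharply. After a generic linear perturbation, every local minimizer of a ReLU network loss is of this kind. We prove that the local, dimension-free oracle complexity of finding such a minimizer to high accuracy $\varepsilon$ is
$$
\Theta\left(\frac{n\log(1/\varepsilon)}{\log(1+n^{1/4}\kappa^{-1/2})}+\sqrt\kappa\,K\log^2(1/\varepsilon)\right),
$$
where $\kappa$ and $K$ are condition numbers along and across the manifold. The first term is the cost of the smooth problem, so nonsmoothness only adds a term that does not involve $n$. The algorithm needs no convexity, proximal maps, function values, or description of the manifold. The lower bound holds for all randomized algorithms, even when the components are convex.

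## 1 Introduction

A central result of stochastic optimization [1, 2] is that the finite sum
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,
$$
can be minimized at a linear rate while sampling one component at a time. Suppose the components are smooth and $f$ is strongly convex, with condition number $\kappa$. Then $O((n+n^{3/4}\sqrt\kappa)\log(1/\varepsilon))$ component gradients suffice, even if the $f_i$ are nonconvex [3]. Lower bounds for linear-span methods appear in [4], and a further logarithmic saving is possible for large $n$ [5].

Many losses in machine learning are nonsmooth, including the hinge loss, the absolute loss, and the losses of ReLU networks. In the worst case, their complexity is polynomial in $1/\varepsilon$, even under strong convexity [6]. The known fast incremental methods use more than subgradients. They apply the proximal map of a regularizer [7, 8] or work with the conjugate of each loss [9]. Neither is available for a network trained by backpropagation. An exception is the case where $f$ grows sharply away from its minimizers, in which geometrically decaying stepsizes suffice [10].

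For a single function, Davis and Jiang [11] showed that the worst case is atypical. Near a minimizer with an active manifold and quadratic growth, their method needs $O(C_f\log^3(1/\varepsilon))$ subgradients, with $C_f$ independent of $d$. One of the three logarithms pays for a line search. For piecewise smooth functions, see also [12, 13, 14]. These methods evaluate the whole objective at every step, so on a finite sum the bound of [11] becomes $O(C_f\,n\log^3(1/\varepsilon))$. To our knowledge, the following question has remained open:

> Can a method that sees only component subgradients minimize a typical nonsmooth finite sum as fast as a smooth one?

**Main contribution.** We determine the local complexity of this problem up to universal constants. It equals $\mathcal C(\log(1/\varepsilon))$, where
$$
\mathcal C(\ell):=\frac{n\ell}{\log(1+n^{1/4}\kappa^{-1/2})}+\sqrt\kappa\,K\ell^2. \tag{1.1}
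$$
The first term is at most $(n+n^{3/4}\sqrt\kappa)\ell$. It dominates whenever $K\ell\le n^{3/4}$, and in that regime the answer is yes. In general, no algorithm can avoid the second term. The proofs address three difficulties.

1. The usual variance-reduced estimator keeps a variance of constant order, because subgradients jump across the manifold. Only its tangent part has vanishing variance, and the tangent space is unknown. We recover that part from the displacement of a short subgradient run that starts and ends next to the manifold.

2. We use adaptive stepsizes to return to the manifold quickly and reliably, and these would bias the displacement. We cancel the bias by running two trajectories with the same stepsizes.

3. A randomized algorithm can perturb its queries to avoid kinks and to compute Hessian-vector products. Our hard instance is smooth on the manifold, but near every point the algorithm reaches, its hidden part is piecewise affine.

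**Paper organization.** Section 2 fixes notation, and Section 3 states the assumptions and main results. Section 4 describes the algorithm, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Notations and preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B_r(x)$ for a closed ball, and $P_Q$ for the projection onto $Q$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

**Smooth manifold.** For a $C^2$ manifold $\mathcal M\subset\mathbb R^d$, let $\Pi_y$ be the orthogonal projector onto its tangent space at $y$, and let $\nabla_{\mathcal M}$ denote the Riemannian gradient. We abbreviate $P=P_{\mathcal M}$ and $D(x)=\operatorname{dist}(x,\mathcal M)$. The point $P(x)$ is called the *shadow* of $x$. The Jacobian of $P$ at $y\in\mathcal M$ is $\Pi_y$.

**Oracle model.** Each $f_i$ is locally Lipschitz. One oracle call takes $(i,x)$ and returns $f_i(x)$ and $g_i(x)$. Here $g_i$ is a fixed Borel map, such as a selection of the Clarke subdifferential or the output of backpropagation. We set $g=\frac1n\sum_i g_i$, which need not be a subgradient of $f$.

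## 3 Assumptions and main results

Fix a point $x^\star$, a radius $R>0$, and a $C^2$ manifold $\mathcal M$ through $x^\star$. Below, $x,x'$ range over $B_R(x^\star)$, and $y,y'$ range over $\mathcal M\cap B_R(x^\star)$.

**Assumption 3.1 (Smooth structure).** On $B_R(x^\star)$, the map $P$ is single-valued with $H$-Lipschitz Jacobian. Each $f_i$ is $C^1$ on $\mathcal M$, we have $\nabla_{\mathcal M}f(x^\star)=0$, and for some $0<\gamma\le\beta$,
$$
\tfrac\gamma2\|y'-y\|^2\le f(y')-f(y)-\langle\nabla_{\mathcal M}f(y),y'-y\rangle\le\tfrac\beta2\|y'-y\|^2 .
$$

**Assumption 3.2 (Subgradients).**

1. **(Tangent comparison)** The numbers $\|\Pi_yg_i(x)-\nabla_{\mathcal M}f_i(y)\|$, $i=1,\dots,n$, have root mean square at most $\beta\|x-y\|$ and maximum at most $H\|x-y\|$.
2. **(Aiming)** For some $\mu>0$, we have $\langle g(x),x-P(x)\rangle\ge\mu D(x)$.
3. **(Oscillation)** We have $\|g_i(x)-g_i(x')\|\le L_i$. The average $L=\frac1n\sum_iL_i$ satisfies $\|g(x)\|\le L$ and $\mu\le L$.

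Items 1 and 2 are finite-sum versions of conditions from [15, 16]. When $\mathcal M=\mathbb R^d$, item 1 gives the usual mean-square smoothness and item 2 is vacuous. Define
$$
\kappa=\beta/\gamma,\qquad K=(L/\mu)^2,\qquad \Lambda=\max\{2,\beta,1/\gamma,L,1/\mu,H,1/R\}.
$$

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, the initial point is within $r_0\le\Lambda^{-C}$ of $x^\star$, and $0<\varepsilon<r_0$. With probability at least $1-2r_0^{1/5}$, the algorithm of Section 4 returns $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon$. Its number of oracle calls is*
$$
\lesssim\ \mathcal C(\log(1/\varepsilon))+n\log\log(3n).
$$
*The last term can be omitted if $r_0\le1/n$.*

**Theorem 3.2.** *There is a universal constant $C$ with the following property. Let $n\ge1$, $\kappa,K\ge C$ and $\varepsilon\le(n\kappa K)^{-C}$, and let $d$ be sufficiently large. For every randomized algorithm making at most $\mathcal C(\log(1/\varepsilon))/C$ oracle calls, there are strongly convex functions $f_i$ on $\mathbb R^d$ and subgradient selections $g_i$ such that:*

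1. *Assumptions 3.1 and 3.2 hold with condition numbers at most $\kappa$ and $K$, and with $\Lambda\lesssim n\kappa K$;*
2. *$\|x^\star\|\le\varepsilon^{1/10}$;*
3. *the output satisfies $\|\hat x-x^\star\|>\varepsilon$ with probability at least $9/10$.*

**Remark 1.** If $C$ in Theorem 3.2 is large enough, its instances satisfy the hypotheses of Theorem 3.1 with initial point $0$ and $r_0=\varepsilon^{1/10}\le1/n$. The two bounds therefore match in $n$, $\kappa$, $K$ and $\varepsilon$ simultaneously. Both transfer to the objective gap, since $f$ is locally Lipschitz and the hard instances are strongly convex.

**Proof ideas.** Aiming keeps a stochastic subgradient trajectory close to $\mathcal M$, and tangent comparison makes its shadow follow a smooth stochastic gradient method. This way of analyzing trajectories is due to [15, 16], and sharp finite-time distance bounds appear in [17]. We use it to simulate stochastic gradients of
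$$
\Phi(x)=f(P(x))+\tfrac\beta2D(x)^2 ,
$$
which behaves like a smooth, strongly convex function near $x^\star$. A simulated minibatch of size $b$ costs $O(b+K\log(1/\varepsilon))$ calls. We then minimize $\Phi$ by a method that uses the optimal number of samples in only $O(\sqrt\kappa\log(1/\varepsilon))$ minibatches.

For the lower bound, we hide a chain quadratic of length about $\sqrt\kappa\log(1/\varepsilon)$ in the manifold. Each new direction of the chain is revealed together with a much larger normal vector. The algorithm must cancel that vector before it can advance, and this takes $\Omega(K\log(1/\varepsilon))$ calls.

## 4 The algorithm

The algorithm takes $L_1,\dots,L_n,\mu,\beta,\gamma$ and $r_0$ as inputs, and runs in phases. A phase receives a radius $r$ and a point $\bar x$ presumed to lie within $r$ of $x^\star$. It passes its output to the next phase with radius $r^{9/8}$. The first radius is $r_0$, and we stop once the radius is at most $\varepsilon$.

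Fix a phase and set
$$
\mathcal B=B_r(\bar x),\qquad \ell=\log(1/r),\qquad m=\lceil C_0K\rceil .
$$
Here and below, $C_0$ and $C_1$ are large universal constants.

### 4.1 Simulating a smooth gradient

We store a *snapshot* $\tilde x$, initially $\bar x$, together with $g(\tilde x)$. A *step* of size $\eta$ draws a fresh index $i$ with probability $p_i=\frac1{2n}+\frac{L_i}{2nL}$ and applies the update of [2, 7]:
$$
x\leftarrow x-\eta z,\qquad z=g(\tilde x)+\frac{g_i(x)-g_i(\tilde x)}{np_i}.
$$
A *block at scale $\rho$* consists of $m$ steps of size $\rho/(m\mu)$. A block can also act on a pair of points, viewed as one point of $\mathbb R^{2d}$. The two members then use the same stepsize and independent indices.

**Land$(X,\rho_0)$.** The input $X$ is a point or a pair. Start with $\rho=\rho_0$ and repeat the following $\lceil50\ell\rceil$ times.

1. Run a block at scale $\rho$.
2. If its endpoints are at least $\rho/4$ apart, double $\rho$. Otherwise halve $\rho$.
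3. If $\rho>r^{-1/10}\rho_0$, stop early.

Return the final position. The doubling repairs earlier mistakes, as backtracking does in noisy binary search [18].

**Refresh$(x)$.** Replace the snapshot by Land$(x,r)$ and recompute $g(\tilde x)$.

**Grad$(x,b)$.** Round $b$ up to a multiple of $m$ and set $\eta=r^4$.

1. Compute $x'=\text{Land}(x,r)$.
2. Starting from $x'$, take $b$ steps of size $\eta$, ending at $w$.
3. Compute $(w',x'')=\text{Land}((w,x'),m\mu\eta)$.
4. Return $G=\dfrac{x''-w'}{b\eta}+\beta(x-x')$.

### 4.2 Acceleration

The next routine is an accelerated stochastic method [19, 21]. Its regularizer grows slowly in order to absorb the variance.

**Epoch$(c,Q,T,b)$.** Here $Q\subset\mathcal B$ is closed and convex, and $c\in Q$. Let $a_k=k/(4\beta)$, $A_k=\sum_{j\le k}a_j$, and $x_0=v_0=c$. For $k=1,\dots,T$, compute
$$
q_k=\frac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\qquad G_k=\text{Grad}(q_k,b),
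$$
$$
v_k=P_Q\Big(c-\frac{\sum_{j\le k}a_jG_j}{1+k/T}\Big),\qquad x_k=\frac{A_{k-1}x_{k-1}+a_kv_k}{A_k}.
$$
Return $(x_T,v_T)$.

The phase starts from $\bar x$ and combines epochs in one of two ways, depending on $\omega=\sqrt n/\kappa$.

**Case $\omega\le49$.** We add momentum across epochs, as in [3, 20]. Set $T=\lceil n^{1/4}\rceil$, $J=\lceil16\sqrt\kappa/T\rceil$ and $b=C_1T^3$. A *round* starts with $x^{(0)}=v^{(0)}$ equal to the current point. For $j=1,\dots,J$, let
$$
\theta_j=\tfrac2{j+1},\qquad \Theta_j(v)=(1-\theta_j)x^{(j-1)}+\theta_jv,\qquad c=\Theta_j(v^{(j-1)}).
$$
Call Refresh$(c)$ and then Epoch$(c,\Theta_j(\mathcal B),T,b)$. Set $x^{(j)}=x_T$ and $v^{(j)}=\Theta_j^{-1}(v_T)$. The round outputs $x^{(J)}$, and the phase consists of $\lceil\ell\rceil$ rounds.

**Case $\omega>49$.** We keep each snapshot for several epochs. Set $\bar\omega=\min\{\omega,1/r\}$, $T=\lceil8\sqrt\kappa\rceil$ and $b=C_1T^3\bar\omega$. A round calls Refresh at the current point $c$. It then repeats $\lceil\log_2\bar\omega\rceil$ times: run Epoch$(c,\mathcal B,T,b)$ and set $c=x_T$. The phase consists of $\lceil\ell/\log\bar\omega\rceil$ rounds.

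## 5 Examples of nonsmooth finite sums

In an empirical risk, each kink has weight $1/n$, so $\mu$ may be of order $1/n$. The first example shows that $L$ then shrinks too. This is the reason for defining $L$ through oscillations and sampling nonuniformly.

**Example 1 (Support vector machines).** Let $f_i(x)=\max\{0,1-\langle a_i,x\rangle\}+\frac\gamma2\|x\|^2$ with $\|a_i\|\le1$. Write the optimality condition as $\gamma x^\star=\frac1n\sum_i\alpha_ia_i$, with dual variables $\alpha_i\in[0,1]$, and let $I=\{i:\langle a_i,x^\star\rangle=1\}$ be nonempty. Suppose the vectors $(a_i)_{i\in I}$ are independent with least singular value $\sigma$, and that $\alpha_i\in[\delta,1-\delta]$ for $i\in I$, where $\delta>0$.

Take $\mathcal M=\{x:\langle a_i,x\rangle=1,\ i\in I\}$. Choose $R\le1/(2\gamma n)$ so small that $B_R(x^\star)$ meets no other kink. Then
$$
\langle g(x),x-P(x)\rangle\ge\frac\delta n\sum_{i\in I}|\langle a_i,x\rangle-1|\ge\frac{\delta\sigma}nD(x).
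$$
The assumptions hold with $\beta=H=\gamma$ and $L_i=\mathbf 1_{i\in I}+1/n$. Hence $K\le(2|I|/(\delta\sigma))^2$ depends only on the points on the margin.

The next result covers ReLU networks with the usual losses. "Definable" refers to a fixed o-minimal structure, such as the semialgebraic sets. Conservative fields [23] include the Clarke subdifferential and the output of backpropagation. The result extends the generic theory of [11, 15, 25] to componentwise oracles.

**Proposition 5.1.** *Let each $f_i$ be locally Lipschitz and definable, and let $g_i$ be a Borel selection of a locally bounded definable conservative field for $f_i$. For almost every $w\in\mathbb R^d$, the functions $f_i-\langle w,\cdot\rangle$ and maps $g_i-w$ satisfy Assumptions 3.1 and 3.2 at every local minimizer of $f-\langle w,\cdot\rangle$.*

## 6 Conclusion and future work

Near an active manifold, variance reduction works with subgradients alone, and the cost of nonsmoothness is the second term of (1.1). The upper bound is local and requires bounds on the problem parameters. We have not optimized its constants or its basin of attraction, and a parameter-free version would be useful. The lower bound uses a very large dimension and a restriction $f|_{\mathcal M}$ that has only a Lipschitz gradient. It does not exclude gains from small dimension or from higher-order smoothness.

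## References

[1] N. Le Roux, M. Schmidt, F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. NeurIPS, 2012.

[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[3] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[4] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[5] R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.

[6] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[7] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim., 2014.

[8] C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. ICML, 2018.

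[9] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. JMLR, 2013.

[10] D. Davis, D. Drusvyatskiy, V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. Math. Program., 2024.

[11] D. Davis, L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

[12] Z. Zhang, S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.

[13] Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680.

[14] A. S. Lewis, F. M. Pirani. Strong growth and Goldstein subgradients in piecewise smooth optimization. arXiv:2608.20642.

[15] D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. Found. Comput. Math.

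[16] P. Bianchi, W. Hachem, S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. Math. Oper. Res., 2024.

[17] L. Jiang, A. Roy, K. Balasubramanian, D. Davis, D. Drusvyatskiy, S. Na. Online covariance estimation in nonsmooth stochastic approximation. arXiv:2502.05305.

[18] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[19] G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.

[20] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[21] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[22] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program., 2021.

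[24] T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math., 1998.

[25] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim., 2016.

## A Proof of Theorem 3.1

Fix a phase with $x^\star\in\mathcal B$, and put $s=r^{9/10}$. We write $O_\Lambda(a)$ for a quantity of norm at most $(\Lambda\ell)^{C'}a$, with $C'$ universal. Since $r\le\Lambda^{-C}$, taking $C$ large makes each such factor at most $r^{-1/100}$.

All points formed in Section 4.2 lie in $\mathcal B\subset B_{2r}(x^\star)$. Every trajectory in Section 4.1 starts at such a point. Its stepsizes sum to $O_\Lambda(s)$, because of the early stopping rule and the bound $b=O_\Lambda(1/r)$. Inside $B_R(x^\star)$, a step has $\|z\|\le3L$ and conditional mean $g(x)$. By induction, all trajectories and snapshots stay within $O_\Lambda(s)$ of $x^\star$, so the assumptions apply throughout.

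For every $y\in\mathcal M\cap B_R(x^\star)$, Taylor's theorem gives
$$
P(x-\eta z)=P(x)-\eta\Pi_yz+O_\Lambda\big(\eta(\|x-y\|+\eta)\big).\tag{A.1}
$$
Tangent comparison at $y=x^\star$ gives $\Pi_{x^\star}z=O_\Lambda(s)$. Therefore
$$
P(x-\eta z)-P(x)=O_\Lambda(\eta s).\tag{A.2}
$$

**Lemma A.1.** *Let $\Gamma(x)=\nabla_{\mathcal M}f(P(x))+\beta(x-P(x))$. For $x,x'\in\mathcal B$,*
$$
\tfrac\gamma2\|x'-x\|^2-O_\Lambda(r^3)\le\Phi(x')-\Phi(x)-\langle\Gamma(x),x'-x\rangle\le\tfrac\beta2\|x'-x\|^2+O_\Lambda(r^3).
$$

*Proof.* Write $y=P(x)$ and $\nu=x-y$, define $y',\nu'$ likewise, and let $\Pi=\Pi_{x^\star}$. Since $P(x)=x^\star+\Pi(x-x^\star)+O_\Lambda(r^2)$, the vectors $(I-\Pi)(y'-y)$, $\Pi\nu$ and $\Pi\nu'$ are $O_\Lambda(r^2)$.

Tangent comparison gives $\nabla_{\mathcal M}f(y)=\Pi_yg(y)$ and $\Pi g(y)=O_\Lambda(r)$. Since $\Pi_y-\Pi=O_\Lambda(r)$, we get $\nabla_{\mathcal M}f(y)=O_\Lambda(r)$ and $(I-\Pi)\nabla_{\mathcal M}f(y)=O_\Lambda(r^2)$.

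Thus the inner product of $y'-y$ or $\nabla_{\mathcal M}f(y)$ with $\nu$ or $\nu'$ is $O_\Lambda(r^3)$. Up to this error, the middle expression in the lemma equals
$$
f(y')-f(y)-\langle\nabla_{\mathcal M}f(y),y'-y\rangle+\tfrac\beta2\|\nu'-\nu\|^2,
$$
and $\|x'-x\|^2$ equals $\|y'-y\|^2+\|\nu'-\nu\|^2$. Now apply Assumption 3.1. ∎

For a pair, $D$ and $P$ refer to $\mathcal M\times\mathcal M$. Aiming still holds with constant $\mu$, and $\|z\|\le5L$.

**Lemma A.2.** *Let $D$ and $D'$ be the distances to the manifold before and after a block at scale $\rho$. Then*
$$
D'\le(D-\rho/2)_++Z\rho,
$$
*where $Z\ge0$ satisfies $\mathbb P(Z>30/C_0+t)\le2e^{-C_0t^2/800}$ for all $t>0$, conditionally on the past.*

*Proof.* Let $X_k$ be the iterates and $D_k=D(X_k)$. Let $e_k=(X_k-P(X_k))/D_k$, with $e_k=0$ if $D_k=0$. The variables $\zeta_k=\langle z_k-\mathbb E_kz_k,e_k\rangle$ are martingale differences bounded by $10L$.

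If $D_k\ge25\eta L^2/\mu$, then $\sqrt{a^2+b}\le a+b/(2a)$ and aiming give
$$
D_{k+1}\le\|D_ke_k-\eta z_k\|\le D_k-\eta\mu/2-\eta\zeta_k .
$$
Otherwise $D_{k+1}\le30\eta L^2/\mu\le30\rho/C_0$. Sum the first inequality after the last occurrence of the second case, or over the whole block if there is none. This proves the bound with
$$
Z=\frac{30}{C_0}+\frac2{m\mu}\max_{k\le m}\Big|\sum_{j<k}\zeta_j\Big|.
$$
The tail estimate is the maximal Azuma inequality. ∎

We say that Land *succeeds* if its output is within $r^{10}$ of the manifold.

**Lemma A.3.** *Consider a call Land$(X,\rho_0)$ in the algorithm for which $\mathbb E\,e^{D(X)/\rho_0}\le20$. It succeeds with probability at least $1-r^{10}$, and its stepsizes satisfy $\mathbb E\sum_t\eta_t^2\lesssim\rho_0^2/(m\mu^2)$.*

*Proof.* Use the potential $V=\max\{\rho,100D^2/\rho\}$, with primes denoting values after one repetition. By (A.2), the shadow moves by at most $\rho/50$ during a block. The distance $h$ between the block's endpoints therefore satisfies
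$$
D-D'\le h\le D+D'+\rho/50 .
$$
Suppose first that $Z\le1/50$.

- If $h<\rho/4$, then Lemma A.2 forces $D<\rho/2$, and so $D'\le\rho/50$. The scale is halved and $V'=\rho/2\le V/2$.
- If $h\ge\rho/4$, then $D\ge\rho/5$, since otherwise $h\le0.24\rho$. Hence $V=100D^2/\rho\ge4\rho$ and $D'\le D$. The scale is doubled and $V'\le V/2$.

For arbitrary $Z$, the bound $D'\le D+Z\rho$ gives $V'\le2(1+10Z)^2V$. Set $p=200$. For $C_0$ large, the tail bound on $Z$ yields $\mathbb E[(V')^p\mid\text{past}]\le(3/4)^pV^p$.

Let $V_j$ be the potential after $j$ repetitions, and zero if the routine stopped before repetition $j$. The hypothesis gives $\mathbb EV_0^p\lesssim\rho_0^p$, so
$$
\mathbb EV_j^p\lesssim(3/4)^{jp}\rho_0^p .
$$
By Markov's inequality, early stopping has probability $\lesssim r^{20}$. Since $V\ge10D$ and $(3/4)^{50\ell}\le r^{14}$, the probability of completing all repetitions with $D>r^{10}$ is also $\lesssim r^{20}$. Finally, the block following repetition $j$ contributes at most $2V_j^2/(m\mu^2)$ to $\sum_t\eta_t^2$. Summing over $j$ proves the last claim. ∎

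For $x\in\mathcal B$ we have $D(x)\le2r$, so Lemma A.3 applies to Land$(x,r)$. By (A.2), a successful call returns $P(x)+O_\Lambda(s^2)$. In particular, Refresh$(x)$ costs $O(n+K\ell)$ calls and produces a snapshot with
$$
\mathbb E\|P(x)-\tilde x\|^2\le r^3.\tag{A.3}
$$

**Lemma A.4.** *For $x\in\mathcal B$, the routine Grad$(x,b)$ makes $O(b+K\ell)$ calls. Conditionally on the past,*
$$
\|\mathbb EG-\Gamma(x)\|\le r^{3/2},\qquad \mathbb E\|G-\Gamma(x)\|^2\lesssim\frac{\beta^2}b\|P(x)-\tilde x\|^2+r^3 .
$$

*Proof.* The cost is immediate. Let $y=P(x)$ and $\rho_0=m\mu\eta$. Condition on a successful outcome $x'$ of the first call to Land. Then $D(x')\le\rho_0$, and all later iterates lie within $O_\Lambda(s^2)$ of $y$.

The $b$ steps from $x'$ to $w$ form blocks at scale $\rho_0$. For $C_0$ large we have $\mathbb E[e^Z\mid\text{past}]\le e^{1/4}$, so each block satisfies
$$
\mathbb E\,e^{D'/\rho_0}\le e^{1/4}\big(1+e^{-1/2}\,\mathbb E\,e^{D/\rho_0}\big).
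$$
By induction, $\mathbb E\,e^{D(w)/\rho_0}\le6$. Since $6e\le20$, Lemma A.3 applies to the pair $(w,x')$.

Index by $t$ all steps of the two trajectories leading from $x'$ to $w'$ and to $x''$. Give the former the sign $\varsigma_t=1$ and the latter $\varsigma_t=-1$. Each stepsize is chosen before its index is drawn, and the two trajectories share their stepsizes during Land. Consequently,
$$
\sum_t\varsigma_t\eta_t=b\eta,\qquad \sum_t\eta_t=O_\Lambda(r^{-1/10}b\eta),\qquad \mathbb E\sum_t\eta_t^2\lesssim b\eta^2.\tag{A.4}
$$

Tangent comparison gives $\Pi_yz_t=\nabla_{\mathcal M}f(y)+\xi_t+O_\Lambda(s^2)$, where the $\xi_t$ are martingale differences. Since $np_i\ge1/2$, at the iterate $x_t$ we have
$$
\mathbb E_t\|\xi_t\|^2\le\frac2n\sum_i\|\Pi_y(g_i(x_t)-g_i(\tilde x))\|^2\le4\beta^2\|y-\tilde x\|^2+O_\Lambda(s^4).
$$
Let $M=(b\eta)^{-1}\sum_t\varsigma_t\eta_t\xi_t$. By (A.4), it has mean zero and $\mathbb E\|M\|^2\lesssim\beta^2\|y-\tilde x\|^2/b+r^3$. Summing (A.1) along both trajectories gives
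$$
\frac{P(x'')-P(w')}{b\eta}=\nabla_{\mathcal M}f(y)+M+O_\Lambda(r^{17/10}).
$$

Set $M=0$ if the first call to Land fails. If both calls succeed, then $G-\Gamma(x)-M=O_\Lambda(r^{17/10})$. On the remaining event, of probability at most $2r^{10}$, this vector is $O_\Lambda(r^{-1/10})$. Its mean square is therefore at most $r^3$, and both claims follow. ∎

**Lemma A.5.** *Suppose $b\ge C_1T^3$ and $T\lesssim\sqrt\kappa$. For any $u\in Q$ fixed before the epoch, Epoch$(c,Q,T,b)$ satisfies*
$$
\mathbb E\big[A_T(\Phi(x_T)-\Phi(u))+\|v_T-u\|^2\big]\le\|c-u\|^2+\frac{C_1T^3}b\|P(c)-\tilde x\|^2+O_\Lambda(r^{5/2}).
$$

*Proof.* Put $\xi_k=G_k-\Gamma(q_k)$. The point $v_k$ minimizes over $Q$ the function
$$
\psi_k(v)=\sum_{j\le k}a_j\big[\Phi(q_j)+\langle G_j,v-q_j\rangle\big]+\frac{1+k/T}2\|v-c\|^2 .
$$
Strong convexity of $\psi_{k-1}$ gives
$$
\psi_k(v_k)\ge\psi_{k-1}(v_{k-1})+\tfrac12\|v_k-v_{k-1}\|^2+a_k\big[\Phi(q_k)+\langle G_k,v_k-q_k\rangle\big]+\tfrac1{2T}\|v_k-c\|^2 .
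$$
Lemma A.1 and $\beta a_k^2\le A_k/2$ give
$$
A_k\Phi(x_k)\le A_{k-1}\Phi(x_{k-1})+a_k\big[\Phi(q_k)+\langle\Gamma(q_k),v_k-q_k\rangle\big]+\tfrac14\|v_k-v_{k-1}\|^2+O_\Lambda(r^3).
$$
Strong convexity of $\psi_T$ and Lemma A.1 give
$$
\psi_T(v_T)+\|v_T-u\|^2\le A_T\Phi(u)+\sum_ka_k\langle\xi_k,u-q_k\rangle+\|c-u\|^2+O_\Lambda(r^3).
$$
Sum the first two inequalities over $k$, combine them with the third, and use
$$
a_k\langle\xi_k,v_{k-1}-v_k\rangle\le a_k^2\|\xi_k\|^2+\tfrac14\|v_k-v_{k-1}\|^2 .
$$
The expression inside the expectation in the lemma is then at most
$$
\|c-u\|^2+\sum_k\Big(a_k\langle\xi_k,u-v_{k-1}\rangle+a_k^2\|\xi_k\|^2-\tfrac1{2T}\|v_k-c\|^2\Big)+O_\Lambda(r^3).
$$

By Lemma A.4, the inner products contribute $O_\Lambda(r^{5/2})$ in expectation. Since $P$ is $2$-Lipschitz on $\mathcal B$, the same lemma gives
$$
a_k^2\,\mathbb E\|\xi_k\|^2\lesssim\frac{k^2}b\big(\mathbb E\|q_k-c\|^2+\|P(c)-\tilde x\|^2\big)+O_\Lambda(r^3).
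$$
The point $q_k$ is a convex combination of $v_0,\dots,v_{k-1}$ with weights at most $4/k$. Hence
$$
\sum_kk^2\|q_k-c\|^2\le4T^2\sum_k\|v_k-c\|^2 .
$$
For $C_1$ large, the negative terms absorb this sum. ∎

**Completion of the proof.** Note that $A_T\ge T^2/(8\beta)$, that $\Phi\ge\Phi(x^\star)$ on $\mathcal B$, and that $\Gamma(x^\star)=0$. In the recursions below, we omit additive errors $O_\Lambda(r^{5/2})$.

*Case $\omega\le49$.* Let $\Delta_j=\mathbb E\Phi(x^{(j)})-\Phi(x^\star)$. Apply Lemma A.5 with $u=\Theta_j(x^\star)$, using (A.3). Lemma A.1 gives $\Phi(u)\le(1-\theta_j)\Phi(x^{(j-1)})+\theta_j\Phi(x^\star)$. Dividing by $\theta_j^2$, we obtain
$$
\frac{A_T}{\theta_j^2}\Delta_j+\mathbb E\|v^{(j)}-x^\star\|^2\le\frac{A_T(1-\theta_j)}{\theta_j^2}\Delta_{j-1}+\mathbb E\|v^{(j-1)}-x^\star\|^2 .
$$
This telescopes, since $\theta_1=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. By Lemma A.1, a round therefore multiplies the mean squared distance to $x^\star$ by at most $64\kappa/(TJ)^2\le1/4$. It costs
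$$
O\big(J(n+T(b+K\ell))\big)=O\big(\sqrt\kappa\,(n^{3/4}+K\ell)\big)
$$
calls. The phase costs $O(\mathcal C(\ell))$.

*Case $\omega>49$.* Let $e_i$ be the mean squared distance to $x^\star$ after $i$ epochs of a round. By (A.3), the center $c$ of the next epoch satisfies $\mathbb E\|P(c)-\tilde x\|^2\le12(e_i+e_0)$. Lemma A.5 with $u=x^\star$ gives
$$
e_{i+1}\le\tfrac14\big(e_i+12(e_i+e_0)/\bar\omega\big)\le\tfrac12e_i+3e_0/\bar\omega .
$$
A round therefore contracts by the factor $7/\bar\omega\le\bar\omega^{-1/2}$. Since $T^4\bar\omega\log\bar\omega\lesssim\kappa^2\omega^2=n$, it costs $O(n+\sqrt\kappa K\ell\log\bar\omega)$ calls. There are at most $2\ell/\log\bar\omega$ rounds. The phase thus costs $O(\mathcal C(\ell))$, plus $O(n)$ if $\bar\omega<\omega$. The latter can happen only when $r>1/n$.

In both cases, the output of the phase has mean squared distance $O_\Lambda(r^{5/2})$ from $x^\star$. By Markov's inequality, it lies within $r^{9/8}$ of $x^\star$ except with probability $r^{1/5}$. These probabilities sum to at most $2r_0^{1/5}$. The values of $\ell$ grow geometrically, so the terms $\mathcal C(\ell)$ sum to $O(\mathcal C(\log(1/\varepsilon)))$. Only $O(\log\log(3n))$ phases have $r>1/n$, and none do if $r_0\le1/n$. ∎

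## B Proof of Theorem 3.2

We use three classical ingredients: the chain quadratic [21], maxima of affine functions that reveal one coordinate per call [22], and random orthogonal embeddings of independent chains [6]. The auxiliary notation here is independent of Appendix A.

We build instances with condition numbers $11\kappa$ and $2^{16}K$, for $\kappa,K\ge1$. Rescaling these parameters changes (1.1) by only a constant factor. Let $k\in\{1,n\}$ be the number of chains, and set
$$
r=\varepsilon^{1/5},\quad\gamma=\frac1\kappa,\quad\tau=\frac1{\sqrt K},\quad c=\sqrt k,\quad\omega=\frac c\kappa,\quad q=\Big\lceil\frac{\log(1/r)}{\log(1+\sqrt\omega)}\Big\rceil,\quad\vartheta=\frac1{cq}.
$$
It suffices to show that $N\ge1$ calls fail in each of two cases, which give the two terms of (1.1):

- **(a)** $k=n$ and $N<nq$;
- **(b)** $k=1$ and $N<(q-1)K\log(1/r)$.

By the hypothesis on $\varepsilon$, each of the fixed polynomials in $n,q,N,K$ appearing below is at most $r^{-1/2}$.

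Put $D_0=r(2\sqrt N)^{-N}$ and $\xi=\tau D_0/32$. Choose $\Delta>0$ sufficiently small in terms of all preceding parameters, with $r/\Delta$ an integer.

### B.1 The construction

**Labels.** The normal coordinates are indexed by a finite set $\Sigma=\Sigma_N$, built recursively from $\Sigma_0=\{0\}$. Let $e_\sigma$ denote the coordinate vectors. For $t=1,\dots,N$, we obtain $\Sigma_t$ by adding to $\Sigma_{t-1}$ the following *labels of rank $t$*. In both types, $s$ ranges over the grid $(\Delta\mathbb Z\cap[-r,r])^q$.

- Type I: $\sigma=(t,w,s)$, where $w\in\mathbb R^{\Sigma_{t-1}}$ has $\|w\|\le1$ and entries in $(2\sqrt N)^{-1}\mathbb Z$. Set $\nu_\sigma=\tau w+e_\sigma$.
- Type II: $\sigma=(t,\pi,s)$, with *parent* $\pi\in\Sigma_{t-1}\setminus\{0\}$. Set $\nu_\sigma=\nu_\pi+N^{-1/2}e_\sigma$.

Write $s_\sigma$ for the last entry of $\sigma$. Each $\nu_\sigma$ has norm at most $2$ and at most $5N$ nonzero entries. Define
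$$
\operatorname{cost}(\sigma)=(N+1)\,|\operatorname{supp}\nu_\sigma|+\operatorname{rank}(\sigma)\le11N^2 .
$$

**Pieces.** For $u\in\mathbb R^q$, let $(\delta u)_j=u_{j-1}-u_j$, with the convention $u_0=r/c$. Let $\bar y=re_0$. A *piece* is an affine function of $(u,y)\in\mathbb R^q\times\mathbb R^\Sigma$ of the form
$$
\langle s,\delta u\rangle-\frac{\|s\|^2}{2c}+(1-\vartheta\|s\|_1)\langle\nu,y-\bar y\rangle-b .\tag{B.1}
$$
Let $h(u,y)$ be the maximum of the following three families of pieces.

| Family | $s$ | $\nu$ | $b$ |
|---|---|---|---|
| (i) | any point of $[-r,r]^q$ | any vector of norm at most $\tau/8$ | $0$ |
| (ii) | any point of $[-r,r]^q$ | $\nu_\sigma$ | $\xi+\Delta^{3/2}$ |
| (iii) | $s_\sigma$ | $\nu_\sigma$ | $\xi+\Delta^{3/2}\operatorname{cost}(\sigma)/(22N^2)$ |

Families (i) and (ii) enforce the assumptions, while the algorithm will see only the finite family (iii). All pieces are $3$-Lipschitz, and $|h(0,0)|\le1$.

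**Components.** Let $U$ have $d_0=kq+|\Sigma|$ orthonormal columns in $\mathbb R^d$, and write $U^\top x=(u^1,\dots,u^k,y)$. Define
$$
f_i(x)=\tfrac\gamma2\|x\|^2+\max\{h(u^i,y),\ 10(\|x\|-2)\}.
$$
When $k=1$, all $n$ components equal $f_1$. The radial term $10(\|x\|-2)$ is inactive for $\|x\|\le1$, and it is the only active term for $\|x\|\ge4$.

Let $g_i(x)$ be the lexicographically smallest element of $\partial f_i(x)$. It is an extreme point, so it comes from a single active piece or from the radial term.

### B.2 Verification of the assumptions

Take $\mathcal M=\{x:y=\bar y\}$, so that $D=\|y-\bar y\|$, and work in the unit ball. Define
$$
\Psi(u,\rho)=\max_{s\in[-r,r]^q}\Big\{\langle s,\delta u\rangle-\frac{\|s\|^2}{2c}+(1-\vartheta\|s\|_1)\rho\Big\}.
$$
This function increases in $\rho$ with slopes in $[1/2,1]$, and $h=\Psi(u,0)$ on $\mathcal M$. For $\rho\ge0$, the maximizer $s(u,\rho)$ is obtained by soft-thresholding $\delta u$ at level $\vartheta\rho$, multiplying by $c$, and clipping to $[-r,r]^q$. Hence
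$$
\|s(u,\rho)-s(u',0)\|\le2c\|u-u'\|+\rho .\tag{B.2}
$$
In particular, $f$ is $\gamma$-strongly convex and $5$-smooth on $\mathcal M$.

*Aiming and oscillation.* Consider an active piece $(s,\nu,b)$, and put $\rho=\langle\nu,y-\bar y\rangle$. Comparison with family (i) gives $\Psi(u,\rho)-b\ge\Psi(u,\tau D/8)$. Therefore
$$
2D\ge\rho\ge\tau D/8+b .\tag{B.3}
$$
The piece contributes at least $\tau D/16$ to $\langle g_i(x),x-P(x)\rangle$, and the quadratic contributes at least $-rD$. Aiming thus holds with $\mu=\tau/32$. Since $\|g_i\|\le4$, we may take $L_i=8$.

*Tangent comparison.* An active piece from family (i) or (ii) has $s=s(u,\rho)$. For one from family (iii), comparison with family (ii) and strong concavity in $s$ give $\|s-s(u,\rho)\|^2\le2c\Delta^{3/2}$. This is at most $D^2$, because (B.3) forces $D\ge\xi/2$. Together with (B.2), this shows that for $x'\in\mathcal M$,
$$
\|\Pi_{x'}g_i(x)-\nabla_{\mathcal M}f_i(x')\|\le\gamma\|x-x'\|+4c\|u^i-u'^i\|+6D .
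$$
Since $c^2=k$, tangent comparison holds with $\beta=11$ and $H=11c$.

*The minimizer.* Family (i) shows that $f(x)\ge f(P(x))$ near the origin, so it suffices to minimize over $\mathcal M$. Where $\|\delta u\|_\infty\le r/c$, each chain contributes a positive multiple of $\omega\|u\|^2+\|\delta u\|^2$. This quadratic is minimized at
$$
u^\star_j=\frac rc\cdot\frac{\cosh(\lambda(q+\frac12-j))}{\cosh(\lambda(q+\frac12))},\qquad\text{where } 2\sinh(\lambda/2)=\sqrt\omega .
$$
This point satisfies $\|\delta u^\star\|_\infty<r/c$. By convexity, $x^\star=U(u^\star,\dots,u^\star,\bar y)$. Its norm is at most $r\sqrt{1+q}\le\varepsilon^{1/10}$, so we may take $R=1/2$. Finally, $\lambda\le2\log(1+\sqrt\omega)$ gives $\lambda q\le3\log(1/r)$, and therefore
$$
u_q^\star\ge(r/c)e^{-\lambda q}\ge r^4/c\ge2\varepsilon .\tag{B.4}
$$

### B.3 What the algorithm can see

Fix the algorithm's random seed, and draw $U$ uniformly. Treat the output as an extra query $x_{N+1}$.

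A *script* prescribes, for each of the $N$ calls, either the radial term or a chain index together with a piece from family (iii). In a *scripted run*, each call is answered with the value and gradient of $\frac\gamma2\|x\|^2$ plus the prescribed term, whether or not that term is active. We assign the radial term gradient zero at the origin. Let $S_t\subset\mathbb R^{d_0}$ be the span of the gradients of the pieces prescribed before call $t$.

In a scripted run, $x_t$ depends on $U$ only through its restriction to $S_t$. Given that restriction, $U$ embeds $S_t^\perp$ uniformly into $(US_t)^\perp$. Interpreting $0/0$ as $0$, we get
$$
\mathbb E\big[\operatorname{dist}(U^\top x_t,S_t)^2/\|x_t\|^2\big]\le d_0/(d-N).
$$
The number of scripts is finite and independent of $d$. For $d$ large, Markov's inequality and a union bound show that, with probability at least $9/10$,
$$
\operatorname{dist}(U^\top x_t,S_t)\le\Delta^2\|x_t\|/4\quad\text{for all scripts and all }t\le N+1 .\tag{B.5}
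$$

Assume (B.5). For a query with $\|x_t\|<4$, call the projection of $U^\top x_t$ onto $S_t$ its *span point*. Let $\mathcal R_t$ consist of $0$ and the labels returned before call $t$. We call these indices *revealed*.

**Lemma B.1.** *The true run is a scripted run, and the following hold.*

1. *A label $\sigma$ returned at call $t$ has rank at most $t$, and $\operatorname{supp}\nu_\sigma\subset\mathcal R_t\cup\{\sigma\}$.*
2. *If this label is returned for chain $i$ and $(s_\sigma)_j\ne0$, then the span point satisfies $|(\delta u^i)_j|\ge\vartheta\tau D/16>0$.*

*Proof.* We use induction on $t$. There is nothing to prove if the radial term is returned. Otherwise $\|x_t\|<4$. Work at the span point, and write $u=u^i$. By (B.5), the returned piece is within $6\Delta^2$ of the maximum $h(u,y)$ there.

*The span point is off the manifold.* By the inductive hypothesis, $e_0$ and the revealed vectors $\nu_\sigma$, in order of appearance, form a triangular matrix on the coordinates $\mathcal R_t$. Its diagonal entries are at least $N^{-1/2}$, and its columns have norm at most $2$. The base-times-height formula for its determinant shows that $e_0$ is at distance at least $(2\sqrt N)^{-N}$ from the span of the other columns. Thus $D\ge D_0$. Moreover, $y-\bar y$ is supported on $\mathcal R_t\subset\Sigma_{t-1}$.

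*Family (i) is not returned.* Round the entries of $(y-\bar y)/D$ toward zero to multiples of $(2\sqrt N)^{-1}$. Since $|\mathcal R_t|\le N$, the result $w$ satisfies $\langle w,y-\bar y\rangle\ge D/2$. Using a rank-$t$ label built from $w$ in family (ii), we get
$$
h(u,y)\ge\Psi(u,\tau D/2)-2\xi\ge\Psi(u,\tau D/8)+4\xi .
$$
The returned piece therefore belongs to family (ii) or (iii). If $\sigma$ is its label, then $\rho=\langle\nu_\sigma,y-\bar y\rangle\ge\tau D/8\ge\xi$.

*A competing label.* For every grid point $s'$, there is a label $\sigma'$ of rank $t$ with $s_{\sigma'}=s'$ such that $\nu_{\sigma'}$ agrees with $\nu_\sigma$ on $\mathcal R_t$ and is supported on $\mathcal R_t\cup\{\sigma'\}$. To find it, follow parents starting from $\sigma$ itself.

- If we meet a revealed label, let $\pi$ be the first one, and take $\sigma'=(t,\pi,s')$.
- Otherwise we end at an unrevealed type I label with vector $w$. Take $\sigma'=(t,w',s')$, where $w'$ is $w$ with its unrevealed entries set to zero.

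In either case, $\sigma'$ has the same value of $\rho$ as $\sigma$.

*Family (ii) is not returned.* Let $s'$ be a grid point nearest to $s(u,\rho)$. Each coordinate of $s(u,\rho)$ is either one of the grid values $0,\pm r$ or a stationary point of the objective defining $\Psi$. Rounding therefore loses at most $q\Delta^2$. The family (iii) piece of $\sigma'$ exceeds every family (ii) piece of $\sigma$ by at least $\Delta^{3/2}/2-q\Delta^2>6\Delta^2$. So the returned piece is in family (iii), and the run continues to follow a script.

*Claim 1.* This is clear if $\sigma$ is already revealed. Otherwise take $s'=s_\sigma$. If the claim failed, then $\operatorname{cost}(\sigma')\le\operatorname{cost}(\sigma)-1$. The piece of $\sigma'$ would exceed that of $\sigma$ by at least $\Delta^{3/2}/(22N^2)>6\Delta^2$, a contradiction.

*Claim 2.* Suppose $(s_\sigma)_j\ne0$ and $|(\delta u)_j|<\vartheta\rho/2$. Set that coordinate of $s_\sigma$ to zero and pass to family (ii). This increases (B.1) by at least $\Delta\vartheta\xi/2-\Delta^{3/2}>6\Delta^2$, again a contradiction. ∎

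### B.4 Counting calls

Define the *progress* of chain $i$ as the largest $j$ such that $(s_\sigma)_j\neq0$ for some label returned for that chain, and as zero if there is none. If the progress is $j$, every span point has $u^i_{j'}=0$ for $j'>j$. By Lemma B.1, a call raises the progress of at most one chain, and by at most one.

If some chain ends with progress below $q$, then (B.4) and (B.5) give $\|x_{N+1}-x^\star\|>\varepsilon$. In case (a), this must happen because $N<nq$.

Now consider case (b), and suppose the progress reaches $q$. Order the distinct returned labels by first appearance. For $1\le j<q$, let $W$ be the set of labels starting with the one that raises the progress to $j$ and ending just before the one that raises it to $j+1$.

Consider the span point of the call that raises the progress to $j+1$. Write it as a combination of the gradients of the earlier labels, with coefficients $\alpha_\sigma$. We have $u_{j+1}=0$, and only labels in $W$ contribute to $u_j$. Lemma B.1 therefore gives
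$$
\vartheta\tau D/16\le|u_j|\le r\sum_{\sigma\in W}|\alpha_\sigma| .\tag{B.6}
$$

Let $A$ be the square matrix whose columns are the vectors $\nu_\sigma$, $\sigma\in W$, restricted to the coordinates in $W$. Labels preceding $W$ vanish on these coordinates. Hence $(y-\bar y)_W=A\alpha'$, where $\alpha'_\sigma=(1-\vartheta\|s_\sigma\|_1)\alpha_\sigma$.

From each type II column of $A$, subtract the original column of its parent if the parent lies in $W$. Then multiply each type II column by $\sqrt N$. This yields a matrix $G=AE$ with $\|E\|\le\sqrt2N$. The matrix $G$ is triangular with unit diagonal, and its columns have squared norm at most $1+\tau^2$.

By Cramer's rule and Hadamard's inequality, every entry of $G^{-1}$ is at most $e^{\tau^2|W|/2}$ in absolute value. Since $A^{-1}=EG^{-1}$,
$$
\sum_{\sigma\in W}|\alpha_\sigma|\le2\sqrt N\,\|A^{-1}\|\,D\le3N^3e^{\tau^2|W|/2}D .
$$
Combining this with (B.6) and $D>0$, we obtain
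$$
e^{\tau^2|W|/2}\ge\frac{\vartheta\tau}{48N^3r}\ge r^{-1/2}.
$$
Thus $|W|\ge K\log(1/r)$. The $q-1$ sets $W$ are disjoint, which contradicts the bound on $N$ in case (b).

In both cases, the algorithm fails whenever (B.5) holds. Averaging over its seed shows that some fixed $U$ makes it fail with probability at least $9/10$. ∎

## C Proof of Proposition 5.1

We use two published results.

- By [23, Theorem 4], for each $i$ there is a finite definable $C^3$ stratification of $\mathbb R^d$ such that, on every stratum $S$, the function $f_i$ is $C^3$ and the tangent part of $g_i(x)$ is $\nabla_Sf_i(x)$.
- By [24], any finite family of definable sets has a compatible finite definable $C^3$ stratification satisfying Verdier's condition and Whitney's condition (b). These concern strata $X$ and $Y\subset\overline X\setminus X$, and points $a\in X$, $b\in Y$ near a given point of $Y$. Verdier's condition says that every unit tangent vector to $Y$ at $b$ is within $O(\|a-b\|)$ of the tangent space to $X$ at $a$. Condition (b) says that $a-b$ is within $o(\|a-b\|)$ of that space as $a$ and $b$ approach the given point.

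Apply the second result to the graph of $F=(f_1,\dots,f_n)$, compatibly with the stratifications from the first. Since $F$ is locally Lipschitz, each stratum is the graph of a $C^3$ map over a $C^3$ manifold in $\mathbb R^d$. The locally bounded vector $(g_i(x),-e_i)$ is normal to the stratum containing $(x,F(x))$.

Let $\mathcal M$ be one of these manifolds, and let $x^\star\in\mathcal M$. Near $x^\star$, the projection $P$ is $C^2$. Pairing the normal vector with tangent vectors to the graph over $\mathcal M$ proves tangent comparison. This uses Verdier's condition for $x\notin\mathcal M$ and smoothness for $x\in\mathcal M$. Pairing it with secants and using condition (b) gives
$$
\langle g(x),x-P(x)\rangle=f(x)-f(P(x))+o(D(x))\qquad\text{as }x\to x^\star.\tag{C.1}
$$
Both conclusions are unchanged by a linear perturbation. The oscillation condition holds for large enough $L_i$, by local boundedness.

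It remains to prove growth along and across $\mathcal M$ for almost every $w$. Write $f_w=f-\langle w,\cdot\rangle$, and consider
$$
\mathcal G=\{(y,w):y\in\mathcal M,\ \Pi_yw=\nabla_{\mathcal M}f(y)\}.
$$
This is a definable $C^2$ manifold of dimension $d$. Let $\varrho(y,w)$ be the supremum of the radii $t\in[0,1]$ for which $y$ minimizes $f_w$ on $B_t(y)$. The function $\varrho$ is definable, so it is continuous on $\mathcal G$ outside a definable set of dimension less than $d$.

Exclude the image of that set under $(y,w)\mapsto w$, together with the critical values of this map. Do this for each of the finitely many strata. By Sard's theorem, the excluded vectors form a null set.

Let $w$ be any other vector, and let $x^\star\in\mathcal M$ be a local minimizer of $f_w$. Then $(x^\star,w)\in\mathcal G$. Since $w$ is a regular value, the Riemannian Hessian of $f_w$ at $x^\star$ is nonsingular, and hence positive definite. Taylor's theorem gives Assumption 3.1 on a small ball.

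Moreover, $\varrho$ is bounded away from zero near $(x^\star,w)$. For $x\notin\mathcal M$ near $x^\star$, set $y=P(x)$ and
$$
w'=w+\nabla_{\mathcal M}f_w(y)+2\mu\,\frac{x-y}{\|x-y\|}.
$$
If $\mu>0$ is small, then $(y,w')$ lies in $\mathcal G$ and is close to $(x^\star,w)$. Thus $f_{w'}(x)\ge f_{w'}(y)$, which reads $f_w(x)-f_w(y)\ge2\mu D(x)$. Together with (C.1), this proves aiming on a smaller ball. ∎
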